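\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{sassumption}{Standing Assumption}
\numberwithin{equation}{section}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\cH{\mathcal H}
\newcommand\cD{\mathcal D}
\newcommand\cC{\mathcal C}
\allowdisplaybreaks

\begin{document}
\title{Infinite Horizon Epstein--Zin Consumption with $\theta<0$:\\ Well-Posedness, Verification and Non-Attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the infinite-horizon consumption-investment problem of an Epstein--Zin investor in an incomplete, non-degenerate diffusion market when $\theta<0$. This regime contains the case in which risk aversion and the elasticity of intertemporal substitution (EIS) both exceed one. Utility is defined as a limit of finite-horizon utilities with vanishing bequest. Coefficients may be unbounded, and the myopic consumption ratio may change sign. For a scalar state variable with constant correlation, under ergodicity and integrability conditions, the variational characterisation found by Bayraktar and Lawless for $\theta\in(0,1)$ persists with maximisation in place of minimisation, and the problem is well posed exactly when a principal eigenvalue is positive. For several state variables and state-dependent correlation, under non-explosion and growth conditions, the value function of a well-posed problem is a distinguished classical solution of the Hamilton--Jacobi--Bellman equation. In both settings the feedback policy is the only possible optimiser of a well-posed problem. It is optimal if risk aversion is below one or myopic consumption has a positive lower bound. In general, however, the supremum need not be attained. In well-posed, ergodic CIR and Kim--Omberg models with risk aversion and EIS above one, an optimal policy exists when the EIS is below an explicit threshold, and none exists when it is above.
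\end{abstract}

\noindent\textbf{Keywords:} Epstein--Zin preferences, infinite horizon, incomplete markets, calculus of variations, principal eigenvalue

\section{Introduction}

An Epstein--Zin investor is described by a risk aversion $\gamma$ and an elasticity of intertemporal substitution $\psi=1/\delta$. Over an infinite horizon, the nature of her optimisation problem depends on $\theta=(1-\gamma)/(1-\delta)$. For $\theta\in(0,1)$, Bayraktar and Lawless \cite[Theorem 4.1]{BL} obtain the value function and the optimal policies from the minimiser of an energy functional. Their market has one ergodic state variable and constant correlation, and its myopic consumption ratio $\kappa$ satisfies $\inf\kappa>0$.

Long-run risk models use $\gamma>1$ and $\psi>1$, for instance $(\gamma,\psi)=(10,1.5)$ in \cite{BY}. Two hypotheses of \cite{BL} then fail together. The parameter $\theta$ is negative. Moreover $\kappa$ decreases with the squared Sharpe ratio, so it is unbounded below in the standard models of stochastic volatility and predictable returns. This paper treats all $\theta<0$, with no sign condition on $\kappa$.

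We find three differences from the case $\theta\in(0,1)$. First, the Hamilton--Jacobi--Bellman (HJB) equation becomes a logistic equation, and the functional of \cite{BL} has to be maximised. Second, in the scalar ergodic setting, positivity of $\kappa$ can be replaced by positivity of a principal eigenvalue, which is necessary as well as sufficient for well-posedness. Third, the HJB equation can give the correct value while its feedback policy is strictly suboptimal. No optimal policy exists in that case. This happens for the preferences of \cite{BY} in a familiar calibration of the Kim--Omberg model.

When $\theta<0$ the utility recursion must be supplemented by a rule that selects a solution. We use the limit of finite-horizon utilities with vanishing bequest, and all our results refer to this choice. The proofs express that utility as the value of a liquidation problem. Supersolutions of the HJB equation that are bounded below then bound the value from one side, and solutions whose associated diffusion does not explode bound it from the other. An elliptic approximation shows that the bounds meet. The argument needs no symmetry, so it also covers several state variables.

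Section~\ref{s:lit} discusses earlier work and Section~\ref{s:model} sets up the problem. The results are stated in Section~\ref{s:main}, applied in Section~\ref{s:ex} and derived in Section~\ref{s:ver}. Section~\ref{s:con} concludes, and the Appendix contains the remaining proofs.

\section{Literature Review}\label{s:lit}

The preferences are due to Epstein and Zin \cite{EZ} and, in continuous time, to Duffie and Epstein \cite{DE}. Finite-horizon portfolio problems in incomplete markets, including the case $\gamma,\psi>1$, are solved in \cite{KSS,Xing,MX}.

For an infinite horizon, Herdegen, Hobson and Jerome \cite{HHJ1,HHJ2} laid the foundations for $\theta>0$ and solved the constant-coefficient problem for $\theta\in(0,1)$. One-factor markets are treated in \cite{BL}, following the variational method of Guasoni, Lawless and Tai \cite{GLT}, and by Tai \cite{Tai}, who also covers $\theta>1$. Both \cite{BL} and \cite{Tai} exclude $\theta<0$. The closest work in that regime is by Dang \cite{Dang} and Shigeta \cite{Shi}, whose portfolio results concern bounded coefficients (see the account in \cite[Section 2]{BL}). A construction of utility for $\theta<0$ as a limit of finite-horizon utilities appears in \cite{Shi}. We give a self-contained version of this idea and do not claim that the two versions agree on every consumption stream.

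For power utility, sub- and supersolution methods are developed in \cite{HS,GHH}. Gutekunst, Herdegen and Hobson \cite{GHH} characterise well-posedness for finite state spaces, and point out the lack of a systematic treatment of diffusion models in which $\inf\kappa>0$ fails. Borovi\v{c}ka and Stachurski \cite{BS} give a spectral criterion for the utility of a fixed consumption stream in discrete time.

Several of our tools come from elsewhere. Variational representations of recursive utility go back to \cite{Geo,EPQ,DUW}. The one used here is the penalised liquidation problem of Ankirchner, Jeanblanc and Kruse \cite{AJK}. One of our bounds is a duality argument in the spirit of \cite{MX}. The link between logistic equations and principal eigenvalues is classical \cite{BO,EP,BHR}, and the multidimensional criterion below is related to the ergodic Bellman equation of \cite{KaSh}. Finally, Guasoni and Robertson \cite{GR} introduced the myopic probability and found that a stationary portfolio can fail to be long-run optimal for power utility of terminal wealth. Our non-attainment result is a counterpart of that phenomenon for consumption.

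Relative to this literature, the paper adds the following for $\theta<0$.
\begin{itemize}
\item[(i)] A verification theorem over all admissible policies, for unbounded coefficients and sign-changing $\kappa$. Under a growth condition it allows any number of state variables and state-dependent correlation.
\item[(ii)] In the scalar ergodic setting, a variational characterisation and a necessary and sufficient condition for well-posedness.
\item[(iii)] Integral tests for existence and for non-existence of an optimal policy. They determine the critical EIS in the CIR and Kim--Omberg models.
\end{itemize}

\section{Model}\label{s:model}

\subsection{Market}

Let $E\subseteq\RR^d$ be open and connected. For each initial state $y\in E$ we work on a filtered probability space satisfying the usual conditions, with trivial $\mathcal F_0$, which carries a multidimensional Brownian motion $W$. The safe rate is $r(Y_t)$. The state $Y$ and the cumulative excess returns $R$ of $n$ risky assets follow
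\[
dY_t=b(Y_t)\,dt+a(Y_t)\,dW_t,\quad Y_0=y,\qquad dR_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dW_t ,
\]
where $a$ and $\sigma$ are Borel matrix-valued functions. Put $A=aa^\top$, $\Sigma=\sigma\sigma^\top$ and $\Upsilon=\sigma a^\top$. We write $|v|_M^2=v^\top Mv$ and often omit the argument $Y_t$.

\subsection{Consumption-Investment Problem}

A \emph{policy} is a progressively measurable pair $(\pi,l)$ with $l\ge0$ and $\int_0^T(|\pi|_\Sigma^2+l)\,dt<\infty$ a.s.\ for all $T$. Policies that agree $dt\otimes d\PP$-a.e.\ are identified. Wealth and consumption are given by
\[
dX_t/X_t=(r-l_t)\,dt+\pi_t^\top dR_t,\qquad X_0=x>0,\qquad c_t=l_tX_t .
\]
Let $\gamma,\delta\in(0,\infty)\setminus\{1\}$. As in \cite{BL}, a discount rate $\beta$ is absorbed by replacing $r$ with $r-\beta/(1-\delta)$.

\begin{sassumption}
$\theta=(1-\gamma)/(1-\delta)<0$; that is, $\delta<1<\gamma$ or $\gamma<1<\delta$.
\end{sassumption}

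Throughout we use the positive constants
\[
s=-\theta,\qquad k=\delta s,\qquad\text{which satisfy}\quad k-s=1-\gamma .
\]
The Epstein--Zin aggregator is $\frac{c^{1-\delta}}{1-\delta}((1-\gamma)V)^{1-1/\theta}$. Its sign is opposite to that of $V$, so the recursion cannot be posed on $[0,\infty)$ without a terminal term \cite{HHJ1}. We therefore start from a finite horizon. In terms of $U=(1-\gamma)V$, the recursion with terminal value $N>0$, and with $c^{1-\delta}$ truncated at level $j$, is
\begin{equation}\label{e:rec}
U_t=\EE\Big[N-s\int_t^T(c_u^{1-\delta}\wedge j)\,U_u^{1+1/s}\,du\,\Big|\,\mathcal F_t\Big],\qquad t\le T .
\end{equation}
By Lemma~\ref{l:rep}, it has a unique solution $U^{T,N,j}$ with values in $[0,N]$, and the following limits are monotone.

\begin{definition}\label{d:util}
The utility of a consumption stream $c$ is $J(c)/(1-\gamma)$, where
\[
J_T(c)=\lim_{N\to\infty}\lim_{j\to\infty}U_0^{T,N,j},\qquad J(c)=\lim_{T\to\infty}J_T(c)\in[0,\infty].
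\]
\end{definition}

For deterministic $c$ one finds $U_0^{T,N,j}=(N^{1/\theta}+\int_0^Tc^{1-\delta}\wedge j\,dt)^\theta$. Thus $N\to\infty$ removes the bequest term $N^{1/\theta}$, and $J(c)=(\int_0^\infty c^{1-\delta}dt)^\theta$, as for $\theta>0$.

The value function $\hat V(x,y)$ is the supremum of $J(c)/(1-\gamma)$ over all policies. We call the problem \emph{well posed} if $\hat V$ is everywhere finite and non-zero. The value $0$ corresponds to an infinite certainty equivalent if $\gamma>1$, and to a zero certainty equivalent if $\gamma<1$.

\subsection{Assumptions and Notation}

The first assumption is always in force.

\begin{assumption}\label{a:reg}
The functions $r,\mu,b,A,\Sigma,\Upsilon$ are continuously differentiable, $A$ and $\Sigma$ are positive definite at every point, and $Y$ never leaves $E$.
\end{assumption}

Define
\begin{gather*}
\kappa=\Big(1-\frac1\delta\Big)\Big(r+\frac{\mu^\top\Sigma^{-1}\mu}{2\gamma}\Big),\qquad
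\tilde b=b-\Big(1-\frac1\gamma\Big)\Upsilon^\top\Sigma^{-1}\mu,\\
\hat A=A-\Big(1-\frac1\gamma\Big)\Upsilon^\top\Sigma^{-1}\Upsilon,\qquad
\tilde L=\tfrac12\operatorname{tr}(A\nabla^2)+\tilde b^\top\nabla .
\end{gather*}
Discounting adds $\beta/\delta$ to the myopic consumption ratio $\kappa$. Since $0\le\Upsilon^\top\Sigma^{-1}\Upsilon\le A$,
\begin{equation}\label{e:ell}
\alpha_-A\le k\hat A\le\alpha_+A,\qquad \alpha_-=k\min(1,1/\gamma),\quad\alpha_+=k\max(1,1/\gamma).
\end{equation}
For $z\in C^2(E)$ let
\[
\cH(z)=\tilde Lz+\frac k2|\nabla z|^2_{\hat A}+\kappa,\qquad
L^z=\tilde L+k(\hat A\nabla z)^\top\nabla,\qquad
\pi^z=\frac1\gamma\Sigma^{-1}(\mu+k\Upsilon\nabla z).
\]
The HJB equation for the logarithm $w$ of the consumption ratio is
\begin{equation}\label{e:hjb}
\cH(w)=e^w\quad\text{on }E .
\end{equation}
A solution $w\in C^2(E)$ is \emph{conservative} if the diffusion generated by $L^w$ does not leave $E$ in finite time.

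We need one of the next two assumptions. Neither restricts the negative part of $\kappa$.

\begin{assumption}[Growth]\label{a:G}
The diffusion generated by $\tilde L$ does not leave $E$ in finite time. There are $\Psi\in C^2(E)$ with $\Psi\ge1$ and a constant $C$ such that
\[
\kappa\le C\Psi,\qquad\tilde L\Psi\le C\Psi,\qquad|\nabla\Psi|_A^2\le C\Psi .
\]
\end{assumption}

If $\delta<1$ and $r$ is bounded below, these three inequalities hold with $\Psi=1$.

When $d=1$ and the squared correlation $\rho^2=\Upsilon^\top\Sigma^{-1}\Upsilon/A$ is constant, fix $y_0\in E$ and put
\begin{gather*}
m=\frac{\gamma}{\gamma+(1-\gamma)\rho^2},\qquad p=\frac mk,\\
\eta(y)=\frac{\mathrm{const}}{A(y)}\exp\Big(\int_{y_0}^y\frac{2\tilde b}{A}\Big),\qquad
\tilde S(y)=\int_{y_0}^y\frac{1}{A\eta}.
\end{gather*}
Then $\tilde L\varphi=(A\eta\varphi')'/(2\eta)$. The exponent $\nu$ of \cite{BL} equals $-p$.

\begin{assumption}[Scalar ergodic state]\label{a:V}
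We have $d=1$, $\rho^2$ is constant, $\eta$ is a probability density, $\tilde S(E)=\RR$, and $\int_E(\kappa^+)^{1+2/p}\eta<\infty$.
\end{assumption}

These are the stationarity and recurrence conditions of \cite{BL}, with a moment condition on $\kappa^+$ in place of $\inf\kappa>0$.

\subsection{Variational Problem}

Under Assumption~\ref{a:V}, let $\cD$ be the set of locally absolutely continuous $\varphi\ge0$ with $\int_E(A\varphi'^2+\varphi^{2+p})\eta<\infty$. For $\varphi\in\cD$ set
\[
Q(\varphi)=\int_E\Big(\kappa\varphi^2-\frac p2A\varphi'^2\Big)\eta,\qquad
I(\varphi)=Q(\varphi)-\frac2{2+p}\int_E\varphi^{2+p}\eta .
\]
By H\"older's inequality both take values in $[-\infty,\infty)$. The functional $I$ is that of \cite{BL} with $\nu=-p$. Some integrability of $\kappa^+$ is needed if $I$ is to be bounded above, as constant functions show when $\kappa>0$. The principal eigenvalue of $p\tilde L+\kappa$ is
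\[
\Lambda=\sup\Big\{Q(\varphi):\varphi\in\cD,\ \int_E\varphi^2\eta=1\Big\}\ \ge\ \int_E\kappa\,\eta .
\]

\section{Main results}\label{s:main}

\begin{theorem}\label{t:main}
Let $\theta<0$ and let Assumption~\ref{a:G} or Assumption~\ref{a:V} hold. If \eqref{e:hjb} has no conservative solution, then $\hat V\equiv0$. Otherwise, and in particular if $\inf\kappa>0$, it has a largest conservative solution $w$, and the following hold.
\begin{itemize}
\item[(i)] The problem is well posed and $\hat V(x,y)=\dfrac{x^{1-\gamma}}{1-\gamma}e^{kw(y)}$.
\item[(ii)] No policy other than $\pi^*=\pi^w(Y)$, $l^*=e^{w(Y)}$ can be optimal.
\item[(iii)] The policy $(\pi^*,l^*)$ is optimal in each of these cases:
\begin{itemize}
\item[(a)] $\gamma<1$;
\item[(b)] $\inf\kappa>0$;
\item[(c)] the $L^w$-diffusion has an invariant probability with a positive continuous density $\eta^*$, and $\int_Ee^{\theta w}\eta^*<\infty$.
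\end{itemize}
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:var}
Let $\theta<0$ and let Assumption~\ref{a:V} hold. Then $I$ has a unique maximiser $g$ in $\cD$, and
\[
\hat V(x,y)=\frac{x^{1-\gamma}}{1-\gamma}\,g(y)^m .
\]
If $\Lambda\le0$, then $g\equiv0$. If $\Lambda>0$, then $g$ is positive and $C^2$. Hence the problem is well posed if and only if $\Lambda>0$. In that case $w=p\log g$ and
\[
\pi^*=\frac1\gamma\Sigma^{-1}\mu+\frac m\gamma\Sigma^{-1}\Upsilon\frac{g'}g,\qquad l^*=g^p .
\]
Suppose further that $\Lambda>0$ and $\gamma>1$, and let $S(y)=\int_{y_0}^y(Ag^2\eta)^{-1}$.
\begin{itemize}
\item[(i)] If $\int_Eg^{2-m/\delta}\eta<\infty$, for example if $m\le2\delta$, then $(\pi^*,l^*)$ is optimal.
\item[(ii)] If, in a neighbourhood of one endpoint of $E$,
\begin{equation}\label{e:test}
\int|S|\,g^2\eta=\infty\qquad\text{and}\qquad\int|S|^{1+1/s}g^{2+p}\eta<\infty,
\end{equation}
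then there is no optimal policy for any initial condition $(x,y)$.
\end{itemize}
\end{theorem}

Theorem~\ref{t:var} and part (iii)(b) of Theorem~\ref{t:main} give a direct extension of \cite[Theorem 4.1]{BL}.

\begin{corollary}
Suppose that the market satisfies the assumptions of \cite{BL}, that $\theta<0$, and that $\int_E\kappa^{1+2/p}\eta<\infty$. Then the formulas of \cite[Theorem 4.1]{BL} give the value function and the unique optimal policy, with $g$ the unique maximiser of $I$ in $\cD$.
\end{corollary}

In higher dimensions, differential inequalities take the place of $\Lambda$.

\begin{theorem}\label{t:multi}
Let $\theta<0$ and let Assumption~\ref{a:G} hold.
\begin{itemize}
\item[(i)] The problem is well posed if and only if some $z\in C^2(E)$ satisfies $\cH(z)\ge e^z$ and $\sup e^z/\Psi<\infty$. In that case $w$ is the largest such function.
\item[(ii)] If no $z\in C^2(E)$ satisfies $\cH(z)\le0$, the problem is well posed. This is the case for every sufficiently large discount rate.
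\item[(iii)] If $\kappa$ is bounded above by a negative constant outside a compact subset of $E$, the condition in (ii) is also necessary.
\end{itemize}
\end{theorem}

\subsection{The Hamilton--Jacobi--Bellman equation}

Take a policy and $z\in C^2(E)$. By It\^o's formula, the drift of $X^{1-\gamma}e^{kz(Y)}$, divided by the process itself, is
\[
(1-\gamma)\Big(r-l+\pi^\top(\mu+k\Upsilon\nabla z)-\frac\gamma2|\pi|_\Sigma^2\Big)
+k\Big(\frac12\operatorname{tr}(A\nabla^2z)+b^\top\nabla z\Big)+\frac{k^2}2|\nabla z|_A^2 .
\]
After completing the square in $\pi$ and using $k(1-1/\delta)=1-\gamma$, this becomes
\begin{equation}\label{e:drift}
k\,\cH(z)-(1-\gamma)\Big(l+\frac\gamma2|\pi-\pi^z|_\Sigma^2\Big).
\end{equation}
The recursion \eqref{e:rec}, without truncation, requires the relative drift $s\,l^{1-\delta}e^{\delta z}$. The difference of the two expressions is extremal at $(\pi,l)=(\pi^z,e^z)$, where it equals $k(\cH(z)-e^z)$. This explains \eqref{e:hjb}.

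Under Assumption~\ref{a:V} we have $k\hat A=A/p$. Hence, for positive $h\in C^2(E)$,
\begin{equation}\label{e:scalar}
\cH(p\log h)=\frac{p\tilde Lh}{h}+\kappa,\qquad L^{p\log h}\varphi=\frac{(Ah^2\eta\,\varphi')'}{2h^2\eta}.
\end{equation}
With $w=p\log g$, equation \eqref{e:hjb} becomes the logistic equation
\[
p\tilde Lg+\kappa g=g^{1+p},
\]
which is the Euler--Lagrange equation of $I$.

\section{Examples}\label{s:ex}

\subsection{CIR and Kim--Omberg models}

Let $\gamma>1$ and $\psi=1/\delta>1$, and make the discount rate $\beta$ explicit. There is one risky asset, and $W^R,W^Y$ are Brownian motions with constant correlation $\rho$. In this subsection $a,\sigma,b_0$ are positive constants. The CIR model has $E=(0,\infty)$, $r(y)=r_0+r_1y$ and
\[
dR=\sigma\lambda Y\,dt+\sigma\sqrt Y\,dW^R,\qquad dY=b_0(b_1-Y)\,dt+a\sqrt Y\,dW^Y,
\]
where $r_1\ge0$, $\lambda\ne0$ and $2b_0b_1\ge a^2$. The Kim--Omberg model has $E=\RR$, $r=r_0$ and
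\[
dR=Y\,dt+\sigma\,dW^R,\qquad dY=b_0(b_1-Y)\,dt+a\,dW^Y .
\]
In both models $\tilde b(y)=b_0b_1-\tilde b_0y$. With $\kappa_0=\psi\beta+(1-\psi)r_0$, the relevant quantities are as follows.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|ccc}
&\tilde b_0&\kappa(y)&K\\\hline
\text{CIR}&b_0+(1-\frac1\gamma)\rho a\lambda&\kappa_0-pKy&\frac{\gamma-1}{m}\big(r_1+\frac{\lambda^2}{2\gamma}\big)\\
\text{Kim--Omberg}&b_0+(1-\frac1\gamma)\frac{\rho a}{\sigma}&\kappa_0-pKy^2&\frac{\gamma-1}{2\gamma\sigma^2m}
\end{array}
\]
As in \cite{BL}, assume $\tilde b_0>0$. Then $\eta$ is a gamma or Gaussian density and Assumption~\ref{a:V} holds. So does Assumption~\ref{a:G}, with $\Psi=1$. Note that $\inf\kappa=-\infty$. Put
\[
\Delta=\sqrt{\tilde b_0^2+2a^2K},\qquad B=\frac{\Delta-\tilde b_0}{a^2},\qquad B_1=\frac{b_0b_1B}{\Delta},\qquad
\psi^*=\frac{2\Delta}{m(\Delta-\tilde b_0)} .
\]
None of these four numbers depends on $\psi$ or $\beta$.

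\begin{prop}\label{p:ex}
Let $\gamma>1$, $\psi>1$ and $\tilde b_0>0$. Then
\[
\Lambda=\begin{cases}\kappa_0-p\,b_0b_1B&\text{in the CIR model},\\
\kappa_0-p\big(b_0b_1B_1+\frac{a^2}2(B-B_1^2)\big)&\text{in the Kim--Omberg model}.\end{cases}
\]
Suppose that $\Lambda>0$. If $\psi<\psi^*$, then $(\pi^*,l^*)$ is the unique optimal policy. If $\psi>\psi^*$, there is no optimal policy.
\end{prop}

For an illustration, take the Kim--Omberg model with the monthly values $b_0=0.0226$, $a/\sigma=0.0189$ and $\rho=-0.935$, based on \cite{Bar,Wac}. For $\gamma=5$ the threshold is $\psi^*\approx1.85$. For $\gamma=10$ we get $\tilde b_0\approx0.00670$, $m\approx4.69$, $\Delta\approx0.01065$ and $\psi^*\approx1.15$. An investor with $(\gamma,\psi)=(10,1.5)$ therefore has no optimal policy at any discount rate for which her problem is well posed.

The mechanism is that the feedback policy almost stops consuming when investment opportunities are exceptionally good. However long the horizon, there is a small chance that it ends during such a spell. For $\psi>\psi^*$, the resulting loss does not vanish as the horizon grows.

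\begin{remark}
Even when $\psi>\psi^*$, the process $\hat V(X,Y)$ under the feedback policy satisfies the Epstein--Zin recursion in differential form. What fails is that its initial value is not the limit of the finite-horizon utilities of that policy. Non-attainment is thus a statement about Definition~\ref{d:util}, and we make no such claim for other selection rules.
\end{remark}

\subsection{Several state variables}

Let $E=\RR^d$ and let $A$ be bounded. Suppose that $b$ and the Sharpe ratio $(\mu^\top\Sigma^{-1}\mu)^{1/2}$ grow at most linearly, and $|r|$ at most quadratically. Then $\tilde b$ grows at most linearly, and Assumption~\ref{a:G} holds with $\Psi=1+|y|^2$. Theorems~\ref{t:main} and~\ref{t:multi} therefore apply for every $\theta<0$, with any correlation structure and without mean reversion. This covers Gaussian models that combine Vasicek or quadratic short rates with predictable returns.

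\section{Verification}\label{s:ver}

We first rewrite utility as a minimal cost. A \emph{schedule} on $[0,T]$ is a progressively measurable $q\ge0$ such that $\xi_t=1-\int_0^tq_u\,du$ stays non-negative. With the convention $\infty\cdot0=0$, its cost is
\[
\cC_T(c,q)=\EE\int_0^Tc_t^{1-\gamma}q_t^{1+s}\,dt .
\]

\begin{lemma}\label{l:rep}
Equation \eqref{e:rec} has a unique solution with values in $[0,N]$. Its initial value decreases in $j$ and increases in $N$, and
\begin{equation}\label{e:rep}
J_T(c)=\sup_N\,\inf_q\big\{\cC_T(c,q)+N\,\EE[\xi_T^{1+s}]\big\}.
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] $J_T(c)$ is non-increasing in $T$, and $J_T(c)\le\cC_T(c,q)$ whenever $\xi_T=0$ a.s.;
\item[(b)] if $J_T(c)<\infty$, there are schedules $q^i$ with $\xi^i_T\to0$ in probability and $\limsup_i\cC_T(c,q^i)\le J_T(c)$.
\end{itemize}
\end{lemma}

Part (a) leads to upper bounds on $J$, and part (b) to lower bounds.

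\begin{prop}\label{p:up}
Let $z\in C^2(E)$ be bounded below, with $\cH(z)\le e^z$.
\begin{itemize}
\item[(i)] If $\gamma>1$, the policy $(\pi^z,e^z)$ satisfies $J(c)\le x^{1-\gamma}e^{kz(y)}$.
\item[(ii)] If $\gamma<1$, every policy satisfies
\begin{equation}\label{e:gap}
J(c)+\EE\int_0^\infty e^{-(1+s)\int_0^te^{z}du}X_t^{1-\gamma}e^{kz}\,\Gamma_t(\pi^z,e^z)\,dt\le x^{1-\gamma}e^{kz(y)},
\end{equation}
where $\Gamma_t(\bar\pi,h)=\gamma h+(1-\gamma)l_t-l_t^{1-\gamma}h^\gamma+\frac{\gamma(1-\gamma)}2|\pi_t-\bar\pi|_\Sigma^2$.
\end{itemize}
\end{prop}

For $\gamma<1$ and $h>0$, the quantity $\Gamma_t(\bar\pi,h)$ is non-negative and vanishes only if $(\pi_t,l_t)=(\bar\pi,h)$.

\begin{prop}\label{p:low}
Let $w$ be any conservative solution of \eqref{e:hjb}. The policy $(\pi^w,e^w)$ satisfies $J(c)\ge x^{1-\gamma}e^{kw(y)}$. If $\gamma>1$, every other policy satisfies $J(c)>x^{1-\gamma}e^{kw(y)}$.
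\end{prop}

A solution of \eqref{e:hjb} is typically unbounded below, so the two propositions cannot be applied to the same function. The next two results connect them. Fix whichever of Assumptions~\ref{a:G} and~\ref{a:V} is being used. Call $z\in C^2(E)$ \emph{tame} if $\sup e^z/\Psi<\infty$ in the first case, and if $e^{z/p}\in\cD$ in the second.

\begin{prop}\label{p:app}
There are functions $z_i\in C^2(E)$, each bounded below and satisfying $\cH(z_i)\le e^{z_i}$, for which one of the following holds:
\begin{itemize}
\item[(A)] $z_i\to-\infty$ locally uniformly, and some $z\in C^2(E)$ satisfies $\cH(z)\le0$;
\item[(B)] $z_i$ converges in $C^2_{\rm loc}(E)$ to a tame solution of \eqref{e:hjb}.
\end{itemize}
If $\inf\kappa>0$, then \eqref{e:hjb} has a tame solution that is bounded below. Under Assumption~\ref{a:G}, every tame $z$ with $\cH(z)\ge e^z$ lies below a tame solution.
\end{prop}

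\begin{lemma}\label{l:tame}
Every tame solution of \eqref{e:hjb} is conservative.
\end{lemma}

The utility of the feedback policy itself is examined next.

\begin{prop}\label{p:att}
Let $w$ be a conservative solution and let $c^*$ be the consumption generated by $(\pi^w,e^w)$.
\begin{itemize}
\item[(i)] Under condition (iii)(c) of Theorem~\ref{t:main}, $J(c^*)=x^{1-\gamma}e^{kw(y)}$.
\item[(ii)] If Assumption~\ref{a:V} holds, $g=e^{w/p}\in\cD$, and \eqref{e:test} holds at one endpoint, then $J(c^*)>x^{1-\gamma}e^{kw(y)}$.
\end{itemize}
\end{prop}

The last ingredient is a form of Picone's identity.

\begin{lemma}\label{l:pic}
Let Assumption~\ref{a:V} hold, let $h\in C^2(E)$ be positive, and put $\varrho=p\tilde Lh/h+\kappa$.
\begin{itemize}
\item[(i)] $Q(\varphi)\le\int\varrho\,\varphi^2\eta$ for every compactly supported $\varphi\in\cD$.
\item[(ii)] Every $\varphi\in\cD$ is the increasing limit of compactly supported $\varphi_i\in\cD$ with $Q(\varphi_i)\to Q(\varphi)$.
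\item[(iii)] If $h\in\cD$ and $\varrho h^2\eta$ is integrable, then $Q(h)=\int\varrho h^2\eta$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\hat J=(1-\gamma)\hat V$. This is the infimum of $J$ over policies if $\gamma>1$, and the supremum if $\gamma<1$. In both cases Propositions~\ref{p:up} and~\ref{p:low} give
\[
0\le\hat J(x,y)\le x^{1-\gamma}e^{kz_i(y)},\qquad \hat J(x,y)\ge x^{1-\gamma}e^{k\bar w(y)},
\]
for all $i$ and every conservative solution $\bar w$. In case (A) of Proposition~\ref{p:app}, it follows that $\hat J\equiv0$ and that no conservative solution exists. In case (B), the limit $w$ is conservative by Lemma~\ref{l:tame}. Hence $\hat J=x^{1-\gamma}e^{kw}$, and $w\ge\bar w$ for every conservative solution $\bar w$. If $\inf\kappa>0$, there is a conservative solution that is bounded below. Then (B) holds and $w$ is bounded below. This proves the dichotomy and (i).

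For $\gamma>1$, part (ii) is contained in Proposition~\ref{p:low}. For $\gamma<1$, take $z=z_i$ in \eqref{e:gap} and apply Fatou's lemma. This gives \eqref{e:gap} with $z=w$, so an optimal policy has $\Gamma_t(\pi^w,e^w)=0$ almost everywhere.

In (iii), case (a) follows from Proposition~\ref{p:low}. For $\gamma>1$, case (b) follows from Proposition~\ref{p:up}(i) with $z=w$. Case (c) is Proposition~\ref{p:att}(i).
\end{proof}

For $\gamma>1$ the proof also shows that the stationary policies $(\pi^{z_i},e^{z_i})$ form a maximising sequence, whether or not the supremum is attained.

\begin{proof}[Proof of Theorem~\ref{t:var}]
In case (A), apply Lemma~\ref{l:pic}(i) to $h=e^{z_i/p}$. By \eqref{e:scalar}, $Q(\varphi)\le\int e^{z_i}\varphi^2\eta\to0$ for compactly supported $\varphi$. Lemma~\ref{l:pic}(ii) then gives $Q\le0$ on $\cD$. Thus $\Lambda\le0$, the only maximiser of $I$ is $g=0$, and $\hat V\equiv0$.

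In case (B), put $g=e^{w/p}\in\cD$. Lemma~\ref{l:pic} with $h=g$ and $\varrho=g^p$ gives $Q(\varphi)\le\int g^p\varphi^2\eta$ on $\cD$, with equality at $\varphi=g$. In particular $\Lambda>0$. The function $t\mapsto g^pt^2-\frac2{2+p}t^{2+p}$ has the unique maximiser $t=g$ on $[0,\infty)$. Therefore
\[
I(\varphi)\le\int_E\Big(g^p\varphi^2-\frac{2\varphi^{2+p}}{2+p}\Big)\eta\le\frac p{2+p}\int_Eg^{2+p}\eta=I(g),
\]
and $I(\varphi)=I(g)$ forces $\varphi=g$. The formulas for $\hat V$, $\pi^*$ and $l^*$ follow from Theorem~\ref{t:main} and $kp=m$.

By \eqref{e:scalar} and the proof of Lemma~\ref{l:tame}, the $L^w$-diffusion is recurrent with finite speed density $g^2\eta$. So it has an invariant density $\eta^*$ proportional to $g^2\eta$. Since $e^{\theta w}=g^{-m/\delta}$, part (i) follows from Theorem~\ref{t:main}(iii)(c). Part (ii) follows from Proposition~\ref{p:att}(ii) and Theorem~\ref{t:main}(ii).
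\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:multi}]
(i) If the problem is well posed, then (B) holds and $w$ is tame. Conversely, a function $z$ as in the statement lies below a tame solution. That solution is conservative, so the problem is well posed and $z\le w$.

(ii) The hypothesis excludes case (A). If $\cH(z)\le0$, then by \eqref{e:ell} the positive function $v=e^{\alpha_-z}$ satisfies $\tilde Lv+\alpha_-\kappa v\le0$. On a fixed ball $O$ with closure in $E$, this is impossible once $\alpha_-\inf_O\kappa$ exceeds the principal Dirichlet eigenvalue of $-\tilde L$. That happens for all large $\beta$.

(iii) Let $\kappa\le-\epsilon<0$ outside a non-empty compact set $F$, and suppose that the problem is well posed. We may take $\Psi=1$, so $w$ is bounded above. Outside $F$,
\[
L^ww=e^w-\kappa+\tfrac k2|\nabla w|^2_{\hat A}\ge\epsilon .
\]
By Dynkin's formula, the non-exploding $L^w$-diffusion reaches $F$ almost surely. Expanding the quadratic term of $\cH$ gives, for every $z\in C^2(E)$,
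\begin{equation}\label{e:lin}
L^w(z-w)+\tfrac k2|\nabla(z-w)|_{\hat A}^2=\cH(z)-e^w .
\end{equation}
If $\cH(z)\le0$, then \eqref{e:ell} and \eqref{e:lin} show that $v=e^{\alpha_-(z-w)}$ satisfies $L^wv<0$ on $E$. Stopping the positive supermartingale $v(Y)$ on reaching $F$ gives $v\ge\min_Fv$. So $v$ has a minimum at a point of $E$, where $L^wv\ge0$. This is a contradiction.
\end{proof}

\section{Conclusion}\label{s:con}

With utility defined by finite-horizon approximation, the variational description of the Epstein--Zin value function extends to $\theta<0$ in scalar ergodic markets satisfying Assumption~\ref{a:V}. There, the sign of one eigenvalue decides well-posedness. The description through the HJB equation extends further, to multi-factor markets satisfying Assumption~\ref{a:G}. When risk aversion and the EIS both exceed one, attainment of the value is a separate question, and its answer can be negative in standard models. Our two integral tests are not exhaustive. In particular, they do not settle the boundary case $\psi=\psi^*$ of Proposition~\ref{p:ex}.

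\appendix
\section{Proofs}

Fix $y_0\in E$ and an increasing sequence of smooth bounded domains $E_j$, with closures in $E$, whose union is $E$. Let $\tau_j$ be the exit time from $E_j$. The letter $C$ denotes constants that may change from line to line.

\begin{proof}[Proof of Lemma~\ref{l:rep}]
Write $f=c^{1-\delta}\in[0,\infty]$ and $f_j=f\wedge j$, so that $f^{-s}=c^{1-\gamma}$.

\emph{Step 1 (The recursion).} Replace $U$ by $U^+\wedge N$ in the integrand of \eqref{e:rec}. The integrand is then bounded and Lipschitz, so Picard iteration gives a unique bounded solution, as in \cite{DE}. Clearly $U\le N$. Viewing the equation as a linear one gives
\[
U_t=N\,\EE\Big[\exp\Big(-s\int_t^Tf_j(U^+)^{1/s}du\Big)\Big|\mathcal F_t\Big]>0 .
\]
Hence $U$ is the unique $[0,N]$-valued solution of \eqref{e:rec}.

\emph{Step 2 (Representation).} We have $dU=sf_jU^{1+1/s}dt+dM$ with $M$ a bounded martingale. For any schedule, integration by parts gives
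\[
U_0=N\,\EE[\xi_T^{1+s}]+\EE\int_0^T\big((1+s)\xi^sqU-sf_j\xi^{1+s}U^{1+1/s}\big)dt .
\]
By Young's inequality the integrand is at most $f_j^{-s}q^{1+s}$. Equality holds for the schedule with $\xi_t=\exp(-\int_0^tf_jU^{1/s}du)$. Thus
\[
U_0=\min_q\EE\Big[\int_0^Tf_j^{-s}q^{1+s}dt+N\xi_T^{1+s}\Big],
\]
which decreases in $j$ and increases in $N$.

\emph{Step 3 (Limits).} Since $f_j^{-s}\ge f^{-s}$, the limit in $j$ is at least the infimum in \eqref{e:rep}. For the reverse inequality, take a schedule $q$, replace it by $q\wedge i$, and use $f_j^{-s}\le f^{-s}+j^{-s}$. Let $j\to\infty$ and then $i\to\infty$. This proves \eqref{e:rep}. Part (a) follows, since a schedule can be extended by zero. For (b), take a $1/i$-minimiser with $N=i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:up}]
Let $\ell=\inf e^z>0$ and $\Theta(t)=(1-e^{-\ell(T-t)})^{-1}$ for $t<T$. Then $\Theta\ge1$ and $\Theta'/\Theta=\ell(\Theta-1)$. Put
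\[
h_t=\Theta(t)e^{z(Y_t)},\qquad\xi_t=e^{-\int_0^th\,du},\qquad q=h\xi .
\]
Since $h_t\ge1/(T-t)$, this is a schedule with $\xi_T=0$. Let $\bar k=\max(k,s)$ and $\Phi=\xi^{1+s}X^{1-\gamma}e^{kz(Y)}\Theta^{\bar k}$. By \eqref{e:drift} and $\cH(z)\le e^z$, the drift of $\Phi+\int c^{1-\gamma}q^{1+s}dt$, divided by $\Phi$, is at most
\[
\bar k\ell(\Theta-1)+ke^z-(1+s)h+l^{1-\gamma}e^{\gamma z}\Theta^{1+s-\bar k}-(1-\gamma)\Big(l+\frac\gamma2|\pi-\pi^z|_\Sigma^2\Big).
\]
If $\gamma>1$, then $\bar k=s$. For $(\pi,l)=(\pi^z,e^z)$ the expression equals $s(\Theta-1)(\ell-e^z)\le0$. If $\gamma<1$, then $\bar k=k$ and $1+s-k=\gamma$. For any policy the expression equals
\[
k(\Theta-1)(\ell-e^z)-\Gamma_t(\pi^z,h_t)\le-\Gamma_t(\pi^z,h_t).
\]
A non-negative local supermartingale on $[0,T)$ is a supermartingale. Therefore
\[
\cC_T(c,q)+\mathbf 1_{\{\gamma<1\}}\EE\int_0^T\Phi_t\,\Gamma_t(\pi^z,h_t)\,dt\le x^{1-\gamma}e^{kz(y)}(1-e^{-\ell T})^{-\bar k}.
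\]
By Lemma~\ref{l:rep}(a), $J(c)\le\cC_T(c,q)$. As $T\to\infty$, $\Theta\to1$ locally uniformly, and Fatou's lemma completes the proof.
\end{proof}

We next introduce the change of measure used in Propositions~\ref{p:low} and~\ref{p:att}. Let $w$ be a conservative solution. Let $X^*$ and $c^*$ correspond to $(\pi^*,l^*)=(\pi^w,e^w)$, and put
\begin{gather*}
G_0=x^{1-\gamma}e^{kw(y)},\qquad q_t^*=l_t^*e^{-\int_0^tl^*du},\\
\vartheta=(1-\gamma)\sigma^\top\pi^*+ka^\top\nabla w,\qquad D=\mathcal E\Big(\int\vartheta^\top dW\Big).
\end{gather*}
Note that $\int_0^\infty q^*dt\le1$. Direct calculation gives
\begin{equation}\label{e:gir}
b+a\vartheta=\tilde b+k\hat A\nabla w,\qquad\mu+\sigma\vartheta=\Sigma\pi^* .
\end{equation}
By Girsanov's theorem and uniqueness for the stopped martingale problem, $\EE[D_T\mathbf 1_{\{\tau_j>T\}}]$ is the probability that the $L^w$-diffusion stays in $E_j$ up to time $T$. This tends to one, so $D$ is a martingale. On each $\mathcal F_T$ it defines a probability $\PP^*$ under which $Y$ has generator $L^w$. For non-negative adapted integrands, $\EE^*\int_0^\infty$ means $\lim_T\EE^*\int_0^T$.

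By \eqref{e:drift}, $(X_t^*)^{1-\gamma}e^{kw(Y_t)}=G_0D_t\exp(s\int_0^tl^*du)$. Since $1-\gamma-k=-s$, this yields
\begin{equation}\label{e:cost}
(c^*)^{1-\gamma}=G_0D\,(q^*)^{-s},\qquad\cC_T(c^*,q)=G_0\,\EE^*\int_0^T(q^*)^{-s}q^{1+s}dt .
\end{equation}
We shall also use Young's inequality in the form
\begin{equation}\label{e:young}
(q^*)^{-s}q^{1+s}+s\,q^*\zeta^{1+1/s}\ge(1+s)\,q\,\zeta,\qquad\zeta\ge0 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:low}]
\emph{Step 1 (The feedback policy).} By \eqref{e:cost} and \eqref{e:young} with $\zeta=1$,
\[
\cC_T(c^*,q)/G_0\ge(1+s)\EE^*[1-\xi_T]-s .
\]
Lemma~\ref{l:rep}(b) gives $J_T(c^*)\ge G_0$ for every $T$.

\emph{Step 2 (A budget constraint).} Let $Z_t=D_te^{-\int_0^tl^*du}/X_t^*$, so that $Zc^*=Dq^*$. For any policy, It\^o's formula shows that the relative drift of $ZX$ is
\[
-l+(\pi-\pi^*)^\top(\mu+\sigma\vartheta-\Sigma\pi^*),
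\]
which equals $-l$ by \eqref{e:gir}. Thus $ZX+\int Zc\,dt$ is a non-negative local martingale starting at $1$. In particular $\EE\int_0^\infty Zc\,dt\le1$.

\emph{Step 3 (Other policies).} Let $\gamma>1$, so that $\delta<1$ and $\gamma-1=s(1-\delta)$. For $u,v\ge0$, minimising over $u$ shows that
\[
v^{1-\gamma}u^{1+s}+(\gamma-1)v+k\ge(1+s)u+\Gamma_0(v),\qquad\Gamma_0(v)=s\big((1-\delta)v+\delta-v^{1-\delta}\big).
\]
The function $\Gamma_0$ is non-negative and vanishes only at $1$. Take $u=q/q^*$ and $v=c/c^*$, multiply by $Dq^*$, and integrate. By \eqref{e:cost},
\[
\frac{\cC_T(c,q)}{G_0}+\EE\int_0^TZ\big((\gamma-1)c+kc^*\big)dt\ge(1+s)\EE^*[1-\xi_T]+\EE\int_0^TZc^*\,\Gamma_0(c/c^*)\,dt .
\]
We may assume $J(c)<\infty$. Apply Lemma~\ref{l:rep}(b) for large $T$, let $T\to\infty$, and use $\gamma-1+k=s$. This gives
\begin{align*}
\frac{J(c)}{G_0}\ge1&+(\gamma-1)\Big(1-\EE\int_0^\infty Zc\,dt\Big)+k\Big(1-\EE\int_0^\infty Zc^*dt\Big)\\
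&+\EE\int_0^\infty Zc^*\,\Gamma_0(c/c^*)\,dt .
\end{align*}
Hence $J(c)\ge G_0$. Equality forces $c=c^*$ and $\EE\int_0^\infty Zc\,dt=1$. The supermartingale property then gives $Z_tX_t=\EE[\int_t^\infty Zc^*du\,|\,\mathcal F_t]$, and the same identity for $X^*$. So $X=X^*$, and therefore $(\pi,l)=(\pi^*,l^*)$.
\end{proof}

The proof of Proposition~\ref{p:app} uses three facts about a uniformly elliptic operator $L$ with bounded coefficients and $C^1$ principal part on a smooth bounded domain.
\begin{itemize}
\item[(E1)] Non-negative supersolutions of $Lv=0$ have some $L^t$-mean, $t>0$, on an interior ball bounded by a multiple of their infimum there. If $v\ge0$ and $Lv\ge-f$ on a ball, then for every $t>0$ the supremum of $v$ on the half ball is bounded by a multiple of its $L^t$-mean plus $\sup|f|$ \cite[Theorems 9.22 and 9.20]{GT}.
\item[(E2)] If $z\in C^2$, $|z|\le C$ and $|Lz|\le C(1+|\nabla z|^2)$, then $z$ satisfies interior $C^{1,\alpha}$ bounds that depend only on $C$, $L$ and the subdomain \cite[Chapter 4]{LU}.
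\item[(E3)] Let $L$ have continuous coefficients. Let $f(y,z,\nabla z)$ be continuous, $C^1$ in $(z,\nabla z)$, and of at most quadratic growth in $\nabla z$, locally uniformly in $z$. If a Dirichlet problem for $Lz+f=0$ has an ordered pair of sub- and supersolutions, it has a solution between them, in $W^{2,t}$ for large finite $t$ \cite{AC}.
\end{itemize}
In our applications the solution in (E3) is $C^2$ in the interior, by Schauder theory.

\begin{proof}[Proof of Proposition~\ref{p:app}]
\emph{Step 1 (Compactness).} Consider a family of $C^2$ functions $z$ for which $|\cH(z)|$ is locally uniformly bounded. By \eqref{e:ell}, the functions $v_\pm=e^{\alpha_\pm z}$ satisfy, locally,
\[
\tilde Lv_-\le Cv_-,\qquad\tilde Lv_+\ge-Cv_+ .
\]
Apply the first part of (E1) to $v_-$, with some exponent $t$, and the second part to $v_+$, with exponent $t\alpha_-/\alpha_+$. This bounds the oscillation of $z$ on small balls, uniformly over the family. Since $E$ is connected, $z-z(y_0)$ is locally uniformly bounded. By (E2) it is locally bounded in $C^{1,\alpha}$. If the functions $\cH(z)$ are also locally uniformly Lipschitz, Schauder estimates make the family $z-z(y_0)$ precompact in $C^2_{\rm loc}$.

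\emph{Step 2 (A penalised equation).} For $\varepsilon\in(0,1]$ consider
\begin{equation}\label{e:pen}
\cH(z)+\varepsilon e^{-z}(\varepsilon-\kappa)^+=e^z
\end{equation}
on $E_j$, with boundary value $\log\varepsilon$. The constant $\log\varepsilon$ is a subsolution. A function $\bar z\ge0$ is a supersolution as soon as
\[
\tilde L\bar z+\tfrac k2|\nabla\bar z|_{\hat A}^2+\max(\kappa,1)\le e^{\bar z}.
\]
Under Assumption~\ref{a:G}, take $\bar z=\log(C_1\Psi)$. The first two terms are bounded above independently of $C_1$, so any large $C_1$ works for all $j$ and $\varepsilon$. Under Assumption~\ref{a:V}, take a large constant depending on $j$. By (E3) there is a solution $z_{\varepsilon,j}$ between $\log\varepsilon$ and $\bar z$. It satisfies
\begin{equation}\label{e:two}
e^z-(\varepsilon-\kappa)^+\le\cH(z)\le e^z .
\end{equation}

\emph{Step 3 (Upper bounds).} Under Assumption~\ref{a:G} we already have $e^{z_{\varepsilon,j}}\le C_1\Psi$. Under Assumption~\ref{a:V}, put $h=e^{z_{\varepsilon,j}/p}$. By \eqref{e:scalar} and \eqref{e:two},
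\[
-p\tilde Lh+h^{1+p}\le\max(\kappa,1)\,h .
\]
Multiply by $(h-\varepsilon^{1/p})\eta$, which is non-negative and vanishes on $\partial E_j$, and integrate:
\[
\int_{E_j}\Big(\frac p2Ah'^2+h^{2+p}\Big)\eta\le\int_{E_j}\big(h^{1+p}+\max(\kappa,1)h^2\big)\eta\le\frac12\int_{E_j}h^{2+p}\eta+C .
\]
The last step uses Young's inequality and the moment condition on $\kappa^+$. So $\int_{E_j}(Ah'^2+h^{2+p})\eta$ is bounded uniformly in $\varepsilon$ and $j$. As $d=1$, this bounds $h$ locally uniformly. In both settings the bounds pass to $C^1_{\rm loc}$ limits, by Fatou's lemma in the second, and show that the limits below are tame.

\emph{Step 4 (Limits).} By \eqref{e:two} and Step 3, $|\cH(z_{\varepsilon,j})|$ is locally bounded uniformly in $\varepsilon$ and large $j$. Step 1 bounds the gradients. Then \eqref{e:pen} and $\varepsilon e^{-z}\le1$ show that the functions $\cH(z_{\varepsilon,j})$ are locally uniformly Lipschitz. Letting $j\to\infty$ along a subsequence gives a tame solution $z_\varepsilon\ge\log\varepsilon$ of \eqref{e:pen} on $E$, which satisfies the same bounds.

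Choose $\varepsilon_i\downarrow0$ such that, with $z_i=z_{\varepsilon_i}$, the numbers $z_i(y_0)$ converge in $[-\infty,\infty)$ and $z_i-z_i(y_0)$ converges in $C^2_{\rm loc}$ to some $z$. If $z_i(y_0)\to-\infty$, then $\cH(z)=\lim\cH(z_i)\le\lim e^{z_i}=0$, and (A) holds. Otherwise the penalty in \eqref{e:pen} tends to zero, and (B) holds.

\emph{Step 5 (The remaining claims).} If $0<\varepsilon\le\min(1,\inf\kappa)$, the penalty vanishes and $z_\varepsilon$ solves \eqref{e:hjb}. Finally, let Assumption~\ref{a:G} hold and let $z$ be a tame subsolution. Enlarge $C_1$ so that $z\le\bar z$. By (E3), equation \eqref{e:hjb} has a solution on $E_j$ between $z$ and $\bar z$, with boundary value $z$. Step 1 lets us pass to the limit $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tame}]
Suppose first that Assumption~\ref{a:G} holds and $e^w\le C\Psi$. For a large constant $C_0$, the function $v=\Psi-w+C_0$ satisfies $v\ge\Psi/2$. By \eqref{e:lin},
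\[
L^wv+\tfrac k2|\nabla v|_{\hat A}^2\le\cH(\Psi)\le Cv .
\]
Fix $T$ and the starting point. Let $\PP_j^w$ and $\tilde\PP_j$ be the laws of the $L^w$- and $\tilde L$-diffusions stopped at $T\wedge\tau_j$. Dynkin's formula and Gronwall's lemma bound $\EE_j^w\int_0^{T\wedge\tau_j}(v+|\nabla v|_A^2)\,dt$ uniformly in $j$. Also
\[
|\nabla w|_A^2\le2|\nabla v|_A^2+2|\nabla\Psi|_A^2\le2|\nabla v|_A^2+Cv .
\]
By \eqref{e:ell}, the relative entropy of $\PP^w_j$ with respect to $\tilde\PP_j$, namely
\[
\frac12\EE_j^w\int_0^{T\wedge\tau_j}|k\hat A\nabla w|^2_{A^{-1}}\,dt,
\]
is therefore at most a constant $C_T$ independent of $j$. The entropy inequality gives
\[
\PP_j^w(\tau_j\le T)\,\log\frac1{\tilde\PP_j(\tau_j\le T)}\le C_T+\log2 .
\]
Since $\tilde\PP_j(\tau_j\le T)\to0$, also $\PP_j^w(\tau_j\le T)\to0$.

Now let Assumption~\ref{a:V} hold. For $\varphi\in\cD$ and $y_1<y_2$, the Cauchy--Schwarz inequality gives
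\[
|\varphi(y_2)-\varphi(y_1)|^2\le\big(\tilde S(y_2)-\tilde S(y_1)\big)\int_{y_1}^{y_2}A\varphi'^2\eta .
\]
As $\tilde S(E)=\RR$, it follows that
\begin{equation}\label{e:small}
\varphi^2=o(|\tilde S|)\quad\text{at both endpoints of }E .
\end{equation}
Take $\varphi=g=e^{w/p}$. By \eqref{e:scalar}, the $L^w$-diffusion has scale function $S=\int g^{-2}d\tilde S$, which diverges at both endpoints by \eqref{e:small}. The diffusion is thus recurrent and does not explode \cite[Section 5.5]{KS}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pic}]
For compactly supported $\varphi\in\cD$, integrating $(\tilde Lh)\varphi^2\eta/h$ by parts gives
\begin{equation}\label{e:pic}
Q(\varphi)=\int\varrho\,\varphi^2\eta-\frac p2\int Ah^2\big((\varphi/h)'\big)^2\eta ,
\end{equation}
which proves (i). Let $\chi_i=(1-|\tilde S|/i)^+$. For $\varphi\in\cD$, \eqref{e:small} gives
\[
\int A\varphi^2\chi_i'^2\eta=\frac1{i^2}\int_{\{|\tilde S|<i\}}\varphi^2\,d\tilde S\to0 .
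\]
Hence $\int A((\chi_i\varphi)')^2\eta\to\int A\varphi'^2\eta$. Monotone convergence, applied to $\kappa^+$ and $\kappa^-$ separately, now gives (ii) with $\varphi_i=\chi_i\varphi$. For (iii), take $\varphi=\chi_ih$ in \eqref{e:pic} and let $i\to\infty$.
\end{proof}

Proposition~\ref{p:att} requires an occupation estimate that holds from every starting point.

\begin{lemma}\label{l:occ}
Let $w$ be conservative, and suppose that the $L^w$-diffusion has a positive continuous invariant probability density $\eta^*$. Let $O\subset E$ be a closed ball centred at the starting point $y$. There is a constant $C$ such that, for all locally Lipschitz $h>0$ and $f\ge0$,
\[
\EE^*\int_0^\infty e^{-\int_0^th(Y_u)du}f(Y_t)\,dt\le C\Big(\max_Of+\frac1{\min_Oh}\int_Ef\eta^*\Big).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $f$ is bounded and $\inf h>0$. Let $v$ be the left-hand side, as a function of the starting point. It is the bounded increasing limit of the solutions of $L^wv-hv=-f$ on $E_j$ with zero boundary values, so it solves this equation classically on $E$. In particular $L^wv\ge-f$, and (E1) gives $v(y)\le C(\max_Of+\int_Ov\eta^*)$, with $C$ independent of $h$ and $f$. For a two-sided stationary version of the diffusion, shifting time by $t$ gives
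\[
\int_Ehv\,\eta^*=\EE\Big[f(Y_0)\int_0^\infty h(Y_{-t})e^{-\int_{-t}^0h(Y_u)du}dt\Big]\le\int_Ef\eta^* .
\]
The two estimates together prove the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:att}]
(i) Use the schedule with $\xi_t=(1-t/T)e^{-\int_0^tl^*du}$. It has $\xi_T=0$ and $q_t\le q_t^*+T^{-1}e^{-\int_0^tl^*du}$. By \eqref{e:cost} and Minkowski's inequality,
\[
\Big(\frac{\cC_T(c^*,q)}{G_0}\Big)^{\frac1{1+s}}\le1+\Big(T^{-1-s}\,\EE^*\int_0^Te^{-sw(Y_t)}dt\Big)^{\frac1{1+s}} .
\]
Lemma~\ref{l:occ} with $h=1/T$ and $f=e^{-sw}$ shows that the last expectation is $O(T)$. Hence $J(c^*)\le G_0$. Proposition~\ref{p:low} gives equality.

(ii) By symmetry, assume that \eqref{e:test} holds at the right endpoint. Recall that $l^*=g^p(Y)$ and $S(E)=\RR$, and that $\eta^*$ is proportional to $g^2\eta$.

\emph{Step 1 (A martingale).} Choose a smooth convex $F:\RR\to[1,\infty)$ with $F=1$ on $(-\infty,0]$ and $F(t)=t$ for $t\ge2$. Put $\varphi=F\circ S$ and $\chi=L^w\varphi/\varphi\ge0$. Then
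\[
M_t=\frac{\varphi(Y_t)}{\varphi(y)}\exp\Big(-\int_0^t\chi(Y_u)\,du\Big)
\]
is a positive local martingale under $\PP^*$. The associated Girsanov transform is the diffusion with generator $L^w+A(\varphi'/\varphi)\frac d{dy}$, whose expectation we denote by $\EE^\varphi$. Its speed density is $2\varphi^2g^2\eta$, and a scale function is
\[
S^\varphi=-\int_{S}^\infty F(t)^{-2}dt .
\]
This tends to $-\infty$ at the left endpoint and equals $-1/S$ where $S\ge2$. Near the right endpoint,
\[
\int|S^\varphi|\varphi^2g^2\eta=\int Sg^2\eta=\infty .
\]
By Feller's test \cite[Section 5.5]{KS}, the transformed diffusion does not explode. As for $D$, it follows that $M$ is a true $\PP^*$-martingale.

\emph{Step 2 (Two estimates).} By \eqref{e:test} and $g\in\cD$,
\[
\int_E\varphi\,g^{2+p}\eta\le\int_E\varphi^{1+1/s}g^{2+p}\eta<\infty .
\]
The Green function of the transformed diffusion with respect to its speed measure is $|S^\varphi(\max(y,y'))|$. Therefore
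\[
\EE^\varphi\int_0^\infty l^*dt=2\int_E|S^\varphi(\max(y,\cdot))|\,\varphi^2g^{2+p}\eta\le C\int_E\varphi\,g^{2+p}\eta<\infty .
\]
It follows that
\begin{equation}\label{e:def}
\EE^*\int_0^\infty q^*M\,dt=\EE^\varphi\big[1-e^{-\int_0^\infty l^*dt}\big]<1 .
\end{equation}
Since $\chi\ge0$, Lemma~\ref{l:occ} with $h=g^p$ and $f=g^p\varphi^{1+1/s}$ gives
\begin{equation}\label{e:mom}
\EE^*\int_0^\infty q^*M^{1+1/s}dt<\infty .
\end{equation}

\emph{Step 3 (Strict inequality).} Let $\varepsilon\ge0$ and use \eqref{e:young} with $\zeta=1+\varepsilon M$. Because $M$ is a martingale,
\[
\EE^*\int_0^Tq(1+\varepsilon M)\,dt=\EE^*[(1+\varepsilon M_T)(1-\xi_T)].
\]
This tends to $1+\varepsilon$ along the schedules of Lemma~\ref{l:rep}(b). By \eqref{e:cost}, for every $T$,
\[
\frac{J_T(c^*)}{G_0}\ge\Xi(\varepsilon):=(1+s)(1+\varepsilon)-s\,\EE^*\int_0^\infty q^*(1+\varepsilon M)^{1+1/s}dt .
\]
The function $\Xi$ does not depend on $T$, and $\Xi(0)\ge1$. By \eqref{e:mom} we may differentiate under the integral, and \eqref{e:def} gives
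\[
\Xi'(0+)=(1+s)\Big(1-\EE^*\int_0^\infty q^*M\,dt\Big)>0 .
\]
Hence $J(c^*)>G_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ex}]
The number $B$ is the positive root of $\frac12a^2B^2+\tilde b_0B=K$.

\emph{Step 1 (The eigenvalue).} Take $h=e^{-By}$ in the CIR model and $h=e^{-By^2/2-B_1y}$ in the Kim--Omberg model. Then $h\in\cD$, and substitution shows that $p\tilde Lh/h+\kappa$ is the constant in the statement. By Lemma~\ref{l:pic}, this constant is $\Lambda$.

\emph{Step 2 (Tails of $g$).} Assume $\Lambda>0$. Let $\omega(y)=y$ in the CIR model and $\omega(y)=y^2/2$ in the Kim--Omberg model. We claim that
\begin{equation}\label{e:tail}
\log g=-(B+o(1))\,\omega\qquad\text{as }|y|\to\infty .
\end{equation}
We argue at $+\infty$; the argument at $-\infty$ is the same. Let $v=e^{-B'\omega}$ with $B'>0$. The ratio $(p\tilde Lv+\kappa v)/v$ tends to $-\infty$ if $B'<B$, and to $+\infty$ if $B'>B$.

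If $B'<B$, then on some half-line $[y_1,\infty)$,
\[
pL^w(v/g)=\big(p\tilde Lv+(\kappa-g^p)v\big)/g\le0 .
\]
The $L^w$-diffusion is recurrent, so stopping it at $y_1$ gives $v/g\ge(v/g)(y_1)$ on this half-line. Thus $g\le Cv$, and in particular $g\to0$.

If $B'>B$, then $p\tilde Lv+(\kappa-g^p)v\ge0$ and $\kappa-g^p<0$ on some half-line $[y_1,\infty)$. The function $g(y_1)v/v(y_1)-g$ vanishes at $y_1$ and at infinity. By the maximum principle it is non-positive. This proves \eqref{e:tail}.

\emph{Step 3 (The origin in the CIR model).} By Theorem~\ref{t:multi}(i) with $\Psi=1$, $g$ is bounded. Choose $y_1>0$ such that $\tilde b\ge b_0b_1/2$ on $(0,y_1]$. Start the $\tilde L$-diffusion at $y<y_1$, write $\tilde\EE$ for its expectation, and let $\tau$ be its hitting time of $y_1$. Dynkin's formula gives $\tilde\EE[\tau]\le2y_1/(b_0b_1)$. The process $g(Y_t)\exp(\int_0^t(\kappa-g^p)/p\,du)$ is a positive local martingale for this diffusion. With Jensen's inequality, this gives
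\[
g(y)\ge g(y_1)\,\tilde\EE[e^{-C\tau}]\ge g(y_1)e^{-C\tilde\EE[\tau]} .
\]
So $g$ is bounded away from zero near the origin, and $g^{2-m\psi}\eta$ is integrable there.

\emph{Step 4 (The two tests).} In both models $\log\eta=-(2\tilde b_0/a^2+o(1))\,\omega$. By \eqref{e:tail}, $\log(g^2\eta)=-(2\Delta/a^2+o(1))\,\omega$, and hence $\log|S|=(2\Delta/a^2+o(1))\,\omega$. Since $2\Delta/a^2=mB\psi^*$ and $sp=m\psi$,
\begin{align*}
\log\big(g^{2-m\psi}\eta\big)&=\big(mB(\psi-\psi^*)+o(1)\big)\,\omega,\\
\log\big(|S|^{1+1/s}g^{2+p}\eta\big)&=\big(s^{-1}mB(\psi^*-\psi)+o(1)\big)\,\omega .
\end{align*}
If $\psi<\psi^*$, Theorem~\ref{t:var}(i) applies, and Theorem~\ref{t:main}(ii) gives uniqueness.

If $\psi>\psi^*$, the second condition in \eqref{e:test} holds at $+\infty$. For the first, note that $Sg^2\eta=1/(A(\log S)')$. By the Cauchy--Schwarz inequality, for large $t$,
\[
\int_t^{2t}Sg^2\eta\ \ge\ \frac{\big(\int_t^{2t}A^{-1/2}\big)^2}{\log S(2t)-\log S(t)} .
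\]
The numerator is a positive multiple of $\omega(t)$, and the denominator is $O(\omega(t))$. Summing over dyadic intervals gives $\int^\infty Sg^2\eta=\infty$. So Theorem~\ref{t:var}(ii) applies.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AC} H. Amann and M. G. Crandall. On some existence theorems for semi-linear elliptic equations. \emph{Indiana Univ. Math. J.} 27, 1978.
\bibitem{AJK} S. Ankirchner, M. Jeanblanc and T. Kruse. BSDEs with singular terminal condition and a control problem with constraints. \emph{SIAM J. Control Optim.} 52, 2014.
\bibitem{BY} R. Bansal and A. Yaron. Risks for the long run: a potential resolution of asset pricing puzzles. \emph{J. Finance} 59, 2004.
\bibitem{Bar} N. Barberis. Investing for the long run when returns are predictable. \emph{J. Finance} 55, 2000.
\bibitem{BL} E. Bayraktar and E. Lawless. Infinite horizon optimal consumption: intertemporal hedging under Epstein--Zin preferences. arXiv:2606.02945, 2026.
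\bibitem{BHR} H. Berestycki, F. Hamel and L. Rossi. Liouville-type results for semilinear elliptic equations in unbounded domains. \emph{Ann. Mat. Pura Appl.} 186, 2007.
\bibitem{BS} J. Borovi\v{c}ka and J. Stachurski. Necessary and sufficient conditions for existence and uniqueness of recursive utilities. \emph{J. Finance} 75, 2020.
\bibitem{BO} H. Brezis and L. Oswald. Remarks on sublinear elliptic equations. \emph{Nonlinear Anal.} 10, 1986.
\bibitem{Dang} V. Dang. \emph{Infinite Horizon Stochastic Differential Utility of Epstein--Zin Type}. PhD thesis, London School of Economics, 2021.
\bibitem{DE} D. Duffie and L. G. Epstein. Stochastic differential utility. \emph{Econometrica} 60, 1992.
\bibitem{DUW} B. Dumas, R. Uppal and T. Wang. Efficient intertemporal allocations with recursive utility. \emph{J. Econom. Theory} 93, 2000.
\bibitem{EPQ} N. El Karoui, S. Peng and M.-C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance} 7, 1997.
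\bibitem{EP} J. Engl\"ander and R. G. Pinsky. On the construction and support properties of measure-valued diffusions on $D\subseteq\RR^d$ with spatially dependent branching. \emph{Ann. Probab.} 27, 1999.
\bibitem{EZ} L. G. Epstein and S. E. Zin. Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework. \emph{Econometrica} 57, 1989.
\bibitem{Geo} P.-Y. Geoffard. Discounting and optimizing: capital accumulation problems as variational minmax problems. \emph{J. Econom. Theory}, 1996.
\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Second edition, Springer, 1983.
\bibitem{GLT} P. Guasoni, E. Lawless and H. M. Tai. A variational approach to portfolio choice. Preprint, 2025.
\bibitem{GR} P. Guasoni and S. Robertson. Portfolios and risk premia for the long run. \emph{Ann. Appl. Probab.} 22, 2012.
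\bibitem{GHH} F. Gutekunst, M. Herdegen and D. Hobson. Optimal investment and consumption in a stochastic factor model. arXiv:2509.09452, version of October 2026.
\bibitem{HS} H. Hata and S.-J. Sheu. On the Hamilton--Jacobi--Bellman equation for an optimal consumption problem, I and II. \emph{SIAM J. Control Optim.} 50, 2012.
\bibitem{HHJ1} M. Herdegen, D. Hobson and J. Jerome. The infinite-horizon investment--consumption problem for Epstein--Zin stochastic differential utility. I: Foundations. \emph{Finance Stoch.} 27, 2023.
\bibitem{HHJ2} M. Herdegen, D. Hobson and J. Jerome. The infinite-horizon investment--consumption problem for Epstein--Zin stochastic differential utility. II: Existence, uniqueness and verification for $\vartheta\in(0,1)$. \emph{Finance Stoch.} 27, 2023.
\bibitem{KaSh} H. Kaise and S.-J. Sheu. On the structure of solutions of ergodic type Bellman equation related to risk-sensitive control. \emph{Ann. Probab.} 34, 2006.
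\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.
\bibitem{KSS} H. Kraft, T. Seiferling and F. T. Seifried. Optimal consumption and investment with Epstein--Zin recursive utility. \emph{Finance Stoch.} 21, 2017.
\bibitem{LU} O. A. Ladyzhenskaya and N. N. Ural'tseva. \emph{Linear and Quasilinear Elliptic Equations}. Academic Press, 1968.
\bibitem{MX} A. Matoussi and H. Xing. Convex duality for Epstein--Zin stochastic differential utility. \emph{Math. Finance} 28, 2018.
\bibitem{Shi} Y. Shigeta. An economic interpretation and mathematical analysis of Epstein--Zin stochastic differential utility for an infinite horizon when $\theta<0$. \emph{Finance Stoch.}, 2026.
\bibitem{Tai} H. M. Tai. Consumption and investment in incomplete markets with Epstein--Zin preferences in infinite horizon. arXiv:2607.17557, 2026.
\bibitem{Wac} J. A. Wachter. Portfolio and consumption decisions under mean-reverting returns: an exact solution for complete markets. \emph{J. Financ. Quant. Anal.} 37, 2002.
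\bibitem{Xing} H. Xing. Consumption--investment optimization with Epstein--Zin utility in incomplete markets. \emph{Finance Stoch.} 21, 2017.
\end{thebibliography}

\end{document}
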